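\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sd}{\operatorname{sd}}

\title{A centerpoint theorem for convex distributions\\ in infinite dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A half-space median is a point at which Tukey's depth is largest. In $\R^d$ its depth is at least $1/(d+1)$, but in an infinite dimensional space the depth may vanish everywhere. We prove that this never happens for a distribution on a separable Banach space that is convex in the sense of Borell. No symmetry and no moments are assumed. We then study the best dimension-free lower bound for the depth of the median of a $\kappa$-concave distribution. It equals $1/e$ for $-1\le\kappa\le0$, lies strictly between $0$ and $1/e$ for $-\infty<\kappa<-1$, and has the exact order $(\log\log|\kappa|)^2/\log|\kappa|$ as $\kappa\to-\infty$. Earlier dimension-free bounds concern the mean and tend to zero as $\kappa$ decreases to $-1$. Finally, we construct an estimator that has positive asymptotic breakdown point and converges almost surely, in norm, to the set of half-space medians whenever the maximal depth is positive.
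\end{abstract}

\section{Introduction}
\label{s1}

A depth function defines a median only if it distinguishes some points from the others. Chakraborty and Chaudhuri \cite{CC14} asked when this is so in function spaces. They showed that the band depth is identically zero for a class of symmetric Feller processes. They also showed that the spatial depth and the modified band depth lead to robust and consistent deepest points, namely the spatial and the coordinatewise medians. Neither of these medians is affine equivariant. We take up the same question for the basic affine equivariant median, the maximizer of Tukey's half-space depth \cite{Tuk75,DG92}.

In infinite dimensions, the half-space depth of many distributions is zero at almost every point, although a center of symmetry has depth at least $1/2$ \cite{DGC11,KZ13}. This has led to regularized versions of the depth \cite{YDL25}. Without symmetry, the first issue is whether any point has positive depth. In $\R^d$, Rado's centerpoint theorem \cite{Rad46} provides a point of depth at least $1/(d+1)$. Nothing of this bound survives as $d\to\infty$, so a dimension-free substitute is needed.

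The known substitutes descend from Gr\"unbaum's inequality \cite{Gru60} and are stated on Borell's scale of $\kappa$-concave distributions \cite{Bor74,Bor75}. Here $\kappa=0$ is the log-concave case, a Student process with $\alpha$ degrees of freedom has $\kappa=-1/\alpha$, and $\kappa=-\infty$ gives the largest class, that of convex distributions. The mean has depth at least $1/e$ if $\kappa=0$, and at least $(1+\kappa)^{-1/\kappa}$ if $-1<\kappa<0$; see Caplin and Nalebuff \cite{CN91}, Bobkov \cite{Bob10} and the survey \cite{NSW19}. This bound tends to zero as $\kappa\downarrow-1$. For $\kappa\le-1$ the mean need not exist, and no such bound holds for it when it does exist \cite{FLLMT25}. To our knowledge, no dimension-free bound for the median was known in this range, although heavy tails are a principal reason for using a median.

In Section \ref{s2}, we state our two main results. Every convex distribution on a separable Banach space has a deepest point of positive depth. Further, the constant $1/e$ holds for all $\kappa\ge-1$ and for no smaller $\kappa$, and the optimal constant has order $(\log\log|\kappa|)^2/\log|\kappa|$ as $\kappa\to-\infty$. Section \ref{s3} contains the main arguments for $\kappa<-1$.

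The deepest point cannot be estimated by maximizing the empirical depth, which is at most $1/n$ everywhere when the $n$ observations are affinely independent. In Section \ref{s4}, we give a weighted average of the observations that is robust and strongly consistent for the set of deepest points, provided only that their depth is positive.

\section{The deepest point}
\label{s2}

Let $X$ be a random element with distribution $P$ in a real separable Banach space $\X$. The half-space depth and the maximal depth are
\[
HD(x)=\inf_{f\in\X^*}P\{f(X)\ge f(x)\},\qquad D(P)=\sup_{x\in\X}HD(x).
\]
We write $\mathcal M(P)$ for the set of maximizers of $HD$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

If finitely many closed half-spaces cover $\X$, then $D(P)$ is at most the largest of their probabilities. For example, let $X_t=|t-\theta|$ in $C[0,1]$, where $\theta$ is uniform on $(0,1)$. Put $f_i(x)=x_{(i+1)/n}-2x_{i/n}+x_{(i-1)/n}$ for $0<i<n$, and let $\bar f$ be the average of the $f_i$. The half-spaces $\{f_i\ge\bar f\}$ cover $C[0,1]$. Each has probability at most $2/n$, because $\bar f(X)>0$, while $f_i(X)=0$ unless $|\theta-i/n|<1/n$. Thus $HD\equiv0$, even though the paths are bounded and Lipschitz.

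A compactness argument reduces the existence of deep points to finite dimensions.

\begin{fact}\label{compact}
$D(P)$ is the infimum of $D(P\circ\pi^{-1})$ over all $d$ and all continuous linear maps $\pi:\X\to\R^d$. If $D(P)>0$, then $\mathcal M(P)$ is nonempty, convex and norm compact.
\end{fact}

\begin{proof}
Call the infimum $\delta$. Clearly $D(P)\le\delta$, so suppose that $\delta>0$. Choose a compact convex set $K$ with $P(K)>1-\delta/2$. By separation, every point of depth at least $\delta/2$ lies in $K$. The same is true of $P\circ\pi^{-1}$ and $\pi K$. Consider the compact convex sets
\[
\{x\in K:P\{f(X)\ge f(x)\}\ge\delta'\},\qquad f\in\X^*,\quad \delta/2\le\delta'<\delta .
\]
Any finitely many of them have a common point: take $\pi=(f_1,\ldots,f_d)$, choose a sufficiently deep point for $P\circ\pi^{-1}$, and lift it to $K$. Hence their intersection, which is $\{HD\ge\delta\}$, is nonempty.
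\end{proof}

For $-\infty\le\kappa\le0$, the distribution $P$ is \emph{$\kappa$-concave} if
\[
P((1-\lambda)A+\lambda B)\ge\{(1-\lambda)P(A)^\kappa+\lambda P(B)^\kappa\}^{1/\kappa}
\]
for all $0<\lambda<1$ and all compact sets $A,B$ of positive probability. The right side means $P(A)^{1-\lambda}P(B)^\lambda$ if $\kappa=0$, and $\min\{P(A),P(B)\}$ if $\kappa=-\infty$. In the last case $P$ is called \emph{convex}. The classes grow as $\kappa$ decreases.

\begin{fact}[Borell \cite{Bor74,Bor75}]\label{borell}
A distribution is $\kappa$-concave if and only if all its finite dimensional continuous linear images are. Let $0\le\alpha<\infty$, with $-1/0=-\infty$. A distribution on $\R^d$ that is not supported by a hyperplane is $(-1/\alpha)$-concave if and only if it has a density $\varphi^{-(d+\alpha)}$, where $\varphi:\R^d\to(0,\infty]$ is convex.
\end{fact}

Each class is closed under continuous affine maps and under conditioning on convex sets of positive probability. Thus Student and Cauchy processes remain in their classes after conditioning on such a convex constraint, and the skew-$t$ distributions of \cite{AC03} are included. In general these models have no center of symmetry, and they may have no mean.

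\begin{theorem}\label{main1}
If $P$ is a convex distribution on a separable Banach space, then $D(P)>0$. Its half-space medians therefore form a nonempty, convex and norm compact set.
\end{theorem}

Let $\delta(\kappa)$ be the infimum of $D(P)$ over all $\kappa$-concave distributions on an infinite dimensional separable Banach space. By Facts \ref{compact} and \ref{borell}, this is also the infimum over all $d$ and all $\kappa$-concave distributions on $\R^d$. In particular, it does not depend on the space.

\begin{theorem}\label{main2}
\begin{itemize}
\item[(a)] If $-1\le\kappa\le0$, then $\delta(\kappa)=1/e$.
\item[(b)] If $-\infty<\kappa<-1$, then $0<\delta(\kappa)<1/e$.
\item[(c)] If $-\infty<\kappa\le-16$, then
\[
c\,\frac{(\log\log|\kappa|)^2}{\log|\kappa|}\le\delta(\kappa)\le C\,\frac{(\log\log|\kappa|)^2}{\log|\kappa|}.
\]
\end{itemize}
\end{theorem}

Part (c) gives $\delta(-\infty)=0$, so the positivity in Theorem \ref{main1} cannot be uniform in $P$. In the voting model of \cite{CN91}, part (a) says that some proposal is unbeaten under the $64\%$ majority rule throughout the range $\kappa\ge-1$.

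We shall use the following standard facts; see \cite{Pre73}, \cite[Section 5]{LV07} and \cite[Chapter 2]{BGVV14}. Part (d) is Ball's theorem \cite{Bal88}, in the form given in \cite{BGVV14}.

\begin{fact}\label{lc}
\begin{itemize}
\item[(a)] Marginals of log-concave functions are log-concave.
\item[(b)] If a real random variable $\xi$ has a log-concave density, then $P(\xi\ge E\xi)\ge1/e$ and $E\xi^2\le C(E|\xi|)^2$. Also, for $z>0$,
\[
P(|\xi|\ge zE|\xi|)\le Ce^{-cz},\qquad P(|\xi|\le zE|\xi|)\le Cz .
\]
\item[(c)] A log-concave probability density $p$ on $\R^k$ with covariance matrix $\Sigma$ satisfies $c^k\le(\det\Sigma)^{1/2}\sup p\le(C\sqrt k)^k$.
\item[(d)] If $g$ is log-concave on $\R^d$, compactly supported and positive near $0$, then $x\mapsto(\int_0^\infty r^{d-1}g(rx)\,dr)^{-1/d}$ is convex.
\end{itemize}
\end{fact}

To bound $D(P)$ from below, we may pass to a finite dimensional image and then to the affine hull of its support. Point masses being trivial, we may suppose that $X$ has a density $\varphi^{-(d+\alpha)}$ on $\R^d$. Define
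\[
g(y,t)=\exp\{-t\varphi(y/t)\}/\Gamma(d+\alpha),\qquad y\in\R^d,\ t>0 .
\]
This function is log-concave, since the perspective of a convex function is convex. The same device is used for a different purpose in \cite{FMW16}. Since $\int_0^\infty t^{d+\alpha-1}g(tx,t)\,dt=\varphi(x)^{-(d+\alpha)}$, we can write
\begin{equation}\label{rep}
X=Y/\tau,\qquad\text{where $(Y,\tau)$ has density } t^{\alpha-1}g(y,t).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main2}(a) and of the upper bound in (b)]
If $\alpha=1$, then $(Y,\tau)$ has a log-concave density. Put $x^*=EY/E\tau$. For a nonzero linear functional $u$, the variable $u(Y)-\tau u(x^*)$ is log-concave with mean zero. So $P\{u(X)\ge u(x^*)\}\ge1/e$, and $\delta(-1)\ge1/e$. Conversely, take the uniform distribution on a $d$-simplex. The half-spaces on which a barycentric coordinate is at least $1/(d+1)$ cover $\R^d$, and each has probability $(d/(d+1))^d$. Hence $\delta(0)\le1/e$, which proves (a).

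Now let $0<\alpha<1$. Take independent standard exponential variables $\xi_1,\ldots,\xi_d$ and an independent gamma variable $\zeta$ with shape $\alpha$ and scale $1$. The vector $X=(\xi_i/\zeta)_{i\le d}$ has density proportional to $(1+\sum x_i)^{-(d+\alpha)}$ on the positive orthant, so it is $(-1/\alpha)$-concave. The hazard rate of $\zeta$ is strictly decreasing. Thus $\psi(z)=-\log P(\zeta\ge z)$ is strictly concave on $(0,\infty)$, and $\psi(\alpha)>E\psi(\zeta)=1$. Choose $0<\gamma<\alpha$ with $P(\zeta\ge\gamma)<1/e$, and then $a>0$ with $Ee^{-a(\zeta-\gamma)}<1$. Writing $\bar x=d^{-1}\sum x_i$, put
\[
f_0(x)=1-\gamma\bar x,\qquad f_i(x)=x_i-\bar x-af_0(x)\quad(1\le i\le d).
\]
As $adf_0+f_1+\cdots+f_d=0$, the half-spaces $\{f_i\ge0\}$ cover $\R^d$. When $d\to\infty$, the probability of the first tends to $P(\zeta\ge\gamma)<1/e$. The common probability of the others tends to
\[
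P\{\xi_1\ge1+a(\zeta-\gamma)\}\le e^{-1}Ee^{-a(\zeta-\gamma)}<1/e .\qedhere
\]
\end{proof}

\section{The depth of the deepest point under heavy tails}
\label{s3}

\subsection{Estimates for the log-concave sections}

We use \eqref{rep} with $0\le\alpha<1$ and write $D=D(P)$, which is positive by Rado's theorem. Put
\[
h(t)=\int g(y,t)\,dy,\qquad W(dt)=t^{\alpha-1}dt,\qquad w(dt)=h(t)W(dt).
\]
Then $w$ is the distribution of $\tau$. The conditional distribution $\mu_t$ of $Y$ given $\tau=t$ is log-concave. We denote its expectation and standard deviation by $E_t$ and $\sd_t$, and put $\|u\|_t=E_t|u|$ for linear functionals $u$.

The function $h$ is positive, finite, log-concave and $W$-integrable on $(0,\infty)$. After extension to $0$ by continuity, it attains its maximum at some $T\in[0,\infty)$. Let $\ell(t)=\log\{h(T)/h(t)\}$. This function is convex, and it is nonincreasing on $(0,T]$. By Fact \ref{lc}(a), for every linear $u$,
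\begin{equation}\label{pl}
(z,t)\mapsto h(t)\,\mu_t(u\ge z)\quad\text{is log-concave.}
\end{equation}

The first lemma shows that if $D$ is small, then $w$ is spread over many levels of $h$.

\begin{lemma}\label{mass}
\begin{itemize}
\item[(a)] $w\{\ell\le r\}\le2eD(1+r)$ for $r>0$.
\item[(b)] $w([T/2,\infty))\le CD$.
\item[(c)] $T^\alpha h(t)\le CDe^{-\ell(t)/2}$ for $0<t\le T/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J_r$ be the interval $\{\ell\le r\}$, and take $0<a<b$ in $J_r$. Let $y(t)$ be the affine function with $y(a)=E_aY$ and $y(b)=E_bY$. Let $t^*$ divide $[a,b]$ into two parts of equal $W$-measure, and put $x^*=y(t^*)/t^*$. For a linear $u$, the affine function $u(y(t))-tu(x^*)$ vanishes at $t^*$, so it is nonnegative on one of the two parts. On that part, \eqref{pl} and Fact \ref{lc}(b) give
\[
h(t)\mu_t\{u\ge tu(x^*)\}\ge h(t)\mu_t\{u\ge u(y(t))\}\ge h(T)e^{-r-1}.
\]
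Integrating, we get $HD(x^*)\ge h(T)e^{-r-1}W([a,b])/2$. Therefore
\begin{equation}\label{level}
h(T)e^{-r}W(J_r)\le2eD .
\end{equation}
Part (a) follows from this and the identity
\begin{equation}\label{layer}
w(S)=\int_0^\infty h(T)e^{-r}W(S\cap J_r)\,dr .
\end{equation}

By convexity, $J_r-T\subset r(J_1-T)$ for $r\ge1$. The density of $W$ is decreasing, and it varies by a factor of at most $2$ on $[T/2,T]$. Hence $W(J_r\cap[T/2,\infty))\le2rW(J_1)$ for $r\ge1$, and (b) follows from \eqref{level} and \eqref{layer}.

For (c), take $r=1+\ell(t)$. Then $J_1\supset[T-T/(2r),T]$, so $W(J_1)\ge T^\alpha/(2r)$. By \eqref{level}, $T^\alpha h(t)\le CD(1+\ell(t))e^{-\ell(t)}$.
\end{proof}

If $D$ is small, part (b) forces $T>0$. Translating $X$ by a vector $v$ replaces $Y$ by $Y+\tau v$ and does not change $h$ or $D$. Whenever $T>0$, we shall therefore assume that $E_TY=0$.

\begin{lemma}\label{compare}
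Let $0<s\le t\le T/2$ and $\Delta=\ell(s)-\ell(t)$. Let $u\ne0$ be linear.
\begin{itemize}
\item[(a)] With $\theta=(T-t)/(T-s)\in[1/2,1]$, we have for all real $z$
\[
\mu_t(u\ge\theta z)\ge e^{-\Delta}\min\{\mu_s(u\ge z),1/e\}.
\]
\item[(b)] If $\sd_t(v)\ge Q\sd_s(v)$ for all $v$ in a $k$-dimensional space of linear functionals, where $Q>0$, then $(cQ/\sqrt k)^k\le e^\Delta$.
\item[(c)] $c\|u\|_s/(1+\Delta)\le\|u\|_t\le Ce^{2\Delta}\|u\|_s$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply \eqref{pl} on the segment from $(z,s)$ to $(0,T)$. Here $\mu_T(u\ge0)\ge1/e$ and $h(T)\ge h(s)$.

For (b), project $g$ in its first variable by means of a basis of the given space. This gives a log-concave function $\tilde g$ on $\R^k\times(0,\infty)$. Let $M(t)=\sup_z\tilde g(z,t)$. For all $z_0$ and $z$,
\[
\tilde g\Big(\frac{z_0+z}2,\frac{s+t}2\Big)\ge\{\tilde g(z_0,s)/M(t)\}^{1/2}\,\tilde g(z,t).
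\]
Integrate over $z$ and use $h((s+t)/2)\le h(t)$. The result is $M(s)\le4^kM(t)$. The projected covariance matrices satisfy $\det\Sigma_t\ge Q^{2k}\det\Sigma_s$. Now apply Fact \ref{lc}(c) to $\tilde g(\cdot,s)/h(s)$ and $\tilde g(\cdot,t)/h(t)$.

For (c), the Paley--Zygmund inequality gives $\mu_s(\pm u\ge\|u\|_s/2)\ge c$ for one of the signs. By (a), $\mu_t(|u|\ge\|u\|_s/4)\ge ce^{-\Delta}$, and the exponential tail bound yields the first inequality. Next, (a) gives $\mu_t(\pm u\ge-2\|u\|_s)\ge e^{-1-\Delta}$ for both signs. By Chebyshev's inequality,
\[
|E_tu|\le2\|u\|_s+e^{(1+\Delta)/2}\sd_t(u).
\]
Finally, $\sd_t(u)\le Ce^\Delta\sd_s(u)\le Ce^\Delta\|u\|_s$ by (b) with $k=1$.
\end{proof}

\subsection{Positivity of the maximal depth}

\begin{proof}[Proof of Theorem \ref{main1}]
We may assume that some $f\in\X^*$ has $f(X)$ nondegenerate. Then $f(X)$ has a density. Suppose that $D(P)=0$. By Fact \ref{compact}, there is a sequence of finite dimensional images whose maximal depths $D$ tend to zero. Adding a coordinate cannot increase the maximal depth, so we may include $f$ among the coordinates of each image. Apply the preceding lemmas to these images with $\alpha=0$. For each image, $f(X)$ has the distribution of $u(Y)/\tau$ plus a constant, for some linear $u\ne0$.

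Let $s$ be the median of $w$, and put $\eta=e^{-\ell(s)}$ and $A=\|u\|_s/s$. By Lemma \ref{mass}(a,b), we have $s<T/2$ eventually, and
\[
1/2-CD\le w([s,T/2])\le2eD(1+\ell(s)).
\]
So $\eta\to0$. For $s\le t\le T/2$, Lemma \ref{compare}(c) gives $\|u\|_t/t\le C\eta^{-2}A$. By Markov's inequality,
\begin{equation}\label{inner}
P\{|u(Y)/\tau|\le\eta^{-3}A\}\ge1/2-o(1).
\end{equation}

For $t<s$, the same lemma gives $\|u\|_t/t\ge c\{h(t)/h(s)\}^2(s/t)A$. This is at least $c\eta^{-5}A$ unless $h(t)<h(s)\eta^{-5/2}(t/s)^{1/2}$. By Lemma \ref{mass}(c), the exceptional values of $t$ have $w$-measure at most
\[
h(s)\int_0^s\min\{1,\eta^{-5/2}(t/s)^{1/2}\}\,\frac{dt}t=h(s)\{2+5\ell(s)\}\le CD .
\]
The last inequality in Fact \ref{lc}(b) now shows that
\begin{equation}\label{outer}
P\{|u(Y)/\tau|>\eta^{-4}A\}\ge1/2-o(1).
\end{equation}

By \eqref{inner} and \eqref{outer}, the fixed distribution of $f(X)$ has intervals of probability at least $0.4$ whose concentric dilates by factors $1/\eta\to\infty$ have probability at most $0.6$. But this distribution has no atoms. So all intervals of probability at least $0.4$ have lengths bounded below and meet a fixed bounded set, and the probabilities of the dilates tend to $1$. This is a contradiction.
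\end{proof}

\subsection{The dimension-free lower bound}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main2}(b,c)]
Let $\alpha=1/|\kappa|\in(0,1)$, and put
\[
L=2\log(1/\alpha),\qquad I=\{0<t\le T/2:\ell(t)\le L\}.
\]
We have $W((0,T])=T^\alpha/\alpha$. So Lemma \ref{mass}(b,c) gives $w(I)\ge1-CD$, and Lemma \ref{mass}(a) then gives $D\ge c/(1+L)$. This proves $\delta(\kappa)>0$, and it proves the lower bound in (c) when $L$ is bounded.

From now on, $L$ exceeds a large absolute constant, and we may assume that $D\le(\log L)^2/L$. All terms $o(1)$ tend to zero as $L\to\infty$, uniformly in $d$ and $P$. In particular, $T>0$ and $w(I)=1-o(1)$. Splitting at $\ell=2\log L$ and using Lemma \ref{mass}(a,c), we also get
\begin{equation}\label{window}
w(I\cap[t,e^{8L}t])\le CD\log L=o(1)\qquad\text{for all }t>0 .
\end{equation}

We shall cover $\R^d$ by half-spaces of small probability and follow the total size $N(t)$ of their defining functionals under $\mu_t$. A volume estimate limits the growth of $N$. The covering will force faster growth unless $D\ge c(\log L)^2/L$.

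\medskip\noindent\emph{Step 1: a covering by half-spaces.}
Every point lies in an open half-space of probability less than $2D$, and finitely many such half-spaces cover the complement of a large cube. By compactness, finitely many of them, say $\{f_i>0\}$, cover $\R^d$. By Farkas' lemma, a nonnegative combination of the affine functions $f_i$ equals $1$. Drop the unused functions, rescale the rest, and subtract $1$ from one of them. We obtain nonzero linear functionals $u_i$ and numbers $a_i$ such that
\begin{equation}\label{cover}
\sum_iu_i=0,\qquad\sum_ia_i=0,\qquad\int\mu_t(u_i+a_it\ge0)\,w(dt)\le2D .
\end{equation}
Write $n_i(t)=\|u_i\|_t$ and $\bar n_i=\sup_In_i$. By Lemma \ref{compare}(c), $n_i\ge e^{-3L}\bar n_i$ on $I$. Normalize so that $\sum\bar n_i=1$.

We first dispose of the terms $a_it$. Let $A=\sum|a_i|$. If $A>0$, some $i$ satisfies $a_i\ge A\bar n_i/2$. For this $i$, we have $\mu_t(u_i+a_it\ge0)\ge1/2$ whenever $t\in I$ and $At\ge4$. So these $t$ have $w$-measure at most $4D$. Together with \eqref{window}, this shows that the interval
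\[
I_1=\{t\in I:At\le e^{-7L}\}
\]
has $w(I_1)=1-o(1)$. The same is trivially true if $A=0$.

Let $t_1=\max I_1$ and $b_i=|a_i|t_1$. Discard the indices with $b_i>e^{-3L}\bar n_i/32$. Their values $\bar n_i$ sum to at most $32e^{-4L}$. Henceforth $i$ runs over the remaining indices, and $N(t)=\sum_in_i(t)$. On $I_1$ we have
\begin{equation}\label{clean}
N(t)\ge e^{-3L}/2,\qquad\Big|\sum_iE_tu_i\Big|\le N(t)/8,\qquad b_i\le n_i(t)/32 .
\end{equation}
Moreover, $q_i(t)=\mu_t(u_i\ge b_i)$ satisfies $\int_{I_1}q_i\,dw\le2D$ by \eqref{cover}.

Let $B_i=\{t\in I_1:E_tu_i\ge-n_i(t)/2\}$. For $t\in B_i$, the positive part of $u_i$ has expectation at least $n_i(t)/4$. The Cauchy--Schwarz inequality and Fact \ref{lc}(b) give
\begin{equation}\label{spike}
\mu_t\{u_i\ge n_i(t)/8\}\ge c\qquad(t\in B_i).
\end{equation}
In particular, $q_i\ge c$ on $B_i$. This and the second inequality in \eqref{clean} yield, respectively,
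\begin{equation}\label{bad}
w(B_i)\le CD,\qquad\sum_{i:\,t\in B_i}n_i(t)\ge N(t)/4\quad(t\in I_1).
\end{equation}

Now let $s\in B_i$ and $s\le t\in I_1$. The function $\psi(z)=-\log\mu_t(u_i\ge z)$ is convex and nonnegative. Markov's inequality gives $\psi(-2n_i(t))\le\log2$. By \eqref{spike} and Lemma \ref{compare}(a), $\psi(n_i(s)/16)\le C+\ell(s)-\ell(t)$. Compare the slopes of $\psi$ over $[-2n_i(t),b_i]$ and $[b_i,n_i(s)/16]$, using \eqref{clean}. This gives
\begin{equation}\label{memory}
\frac{n_i(s)}{1+\ell(s)-\ell(t)}\,\log\frac1{2q_i(t)}\le Cn_i(t).
\end{equation}

\medskip\noindent\emph{Step 2: a bound on the growth of $N$.}
Put $N_0=\inf_{I_1}N$ and $G=\exp(L^{2/3})$. We claim that
\[
I_2=\{t\in I_1:N(t)\le GN_0\}
\]
has $w(I_2)\ge1/2$. Otherwise $w(I_1\setminus I_2)\ge1/4$. Fix $s\in I_1$ with $N(s)\le2N_0$, and let $k=\lceil L^{2/5}\rceil$.

Draw independent pairs $(\tau_j,i_j)$, $0\le j\le k$, as follows. The point $\tau_j$ has distribution $w$ conditioned on $I_1\setminus I_2$. Given $\tau_j$, choose $i_j$ among the indices with $\tau_j\in B_i$, with probabilities proportional to $n_i(\tau_j)$. Put
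\[
v_j=N(\tau_j)\,u_{i_j}/n_{i_j}(\tau_j),
\]
so that $\|v_j\|_{\tau_j}=N(\tau_j)$. For every fixed $t\in I_1$, \eqref{bad} gives
\[
E\|v_j\|_t\le4\sum_iP(\tau_j\in B_i)\,n_i(t)\le CDN(t).
\]
Since $k^2D=o(1)$, some realization satisfies
\[
\sum_{j\ne l}\frac{\|v_j\|_{\tau_l}}{N(\tau_l)}+\sum_j\frac{\|v_j\|_s}{N(s)}\le\frac12 .
\]

Let $v=\sum\lambda_jv_j$ with $\max_j|\lambda_j|=|\lambda_l|=1$. Then $\|v\|_{\tau_l}\ge N(\tau_l)/2\ge GN_0/2$ and $\|v\|_s\le N_0$. So the $v_j$ are linearly independent, and Lemma \ref{compare}(c) gives $\|v\|_{t_1}\ge(cG/L)\|v\|_s$ throughout their span. Take a $k$-dimensional subspace on which $E_{t_1}v=0$. There
\[
\sd_{t_1}(v)\ge\|v\|_{t_1}\ge(cG/L)\sd_s(v).
\]
Lemma \ref{compare}(b) now implies $L^{2/3}\le L/k+C\log L$. This is false for large $L$, and the claim follows.

\medskip\noindent\emph{Step 3: summation over scales.}
Let $\mathcal R$ be the set of powers of $2$ in $[L^{1/6},L^{1/3}]$, so that $|\mathcal R|\ge c\log L$. For $R\in\mathcal R$, define the nondecreasing, absolutely continuous functions
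\[
\Phi_{i,R}(t)=\int_{B_i\cap I_2\cap(0,t]}e^{-\ell(s)/R}n_i(s)\,w(ds),\qquad\Phi_R=\sum_i\Phi_{i,R}.
\]
By \eqref{bad},
\begin{equation}\label{dphi}
d\Phi_R\ge\tfrac14e^{-\ell/R}N\,dw\qquad\text{on }I_2 .
\end{equation}
Let $I_3$ be the part of $I_2$ to the right of its $w$-median. Then $w(I_3)\ge1/4$, and $e^{-L/R}N_0/16\le\Phi_R\le GN_0$ on $I_3$. So $\log\Phi_R$ increases by at most $3L/R$ over $I_3$.

Let $S_i=\{t\in I_1:q_i(t)>L^{-1/12}\}$. Then $w(S_i)\le2DL^{1/12}$. Cut $I_3$ into at most $CL/R$ consecutive pieces, on each of which $\Phi_R$ at most doubles. On a piece with right endpoint $t'$, we have $\Phi_{i,R}/\Phi_R\le2\Phi_{i,R}(t')/\Phi_R(t')$, and these bounds sum over $i$ to $2$. Hence
\[
\int_{I_3}\sum_{i:\,t\in S_i}\frac{\Phi_{i,R}(t)}{\Phi_R(t)}\,w(dt)\le C\frac LRDL^{1/12}\le CL^{-1/12}(\log L)^2 .
\]
By Markov's inequality and a union bound over $\mathcal R$, there is a set $I_4\subset I_3$ with $w(I_4)\ge1/8$ on which
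\begin{equation}\label{half}
\sum_{i:\,t\notin S_i}\Phi_{i,R}(t)\ge\Phi_R(t)/2\qquad\text{for all }R\in\mathcal R .
\end{equation}

Fix $t\in I_4$ and an index $i$ with $t\notin S_i$. The logarithm in \eqref{memory} is then at least $c\log L$. Also, $\sum_{R\in\mathcal R}R^{-1}e^{-x/R}\le C/(1+x)$ for $x\ge0$. Integrating \eqref{memory} over $s\in B_i\cap I_2\cap(0,t]$, we find
\[
\sum_{R\in\mathcal R}R^{-1}e^{\ell(t)/R}\Phi_{i,R}(t)\le\frac{CD}{\log L}\,n_i(t).
\]
Sum over these $i$ and use \eqref{half}. This gives the same inequality with $\Phi_R$ and $N$ in place of $\Phi_{i,R}$ and $n_i$. By the Cauchy--Schwarz inequality,
\[
|\mathcal R|^2\le\frac{CD}{\log L}\sum_{R\in\mathcal R}R\,\frac{e^{-\ell(t)/R}N(t)}{\Phi_R(t)} .
\]
Finally, integrate over $I_4$ with respect to $w$ and apply \eqref{dphi}:
\[
|\mathcal R|^2\le\frac{CD}{\log L}\sum_{R\in\mathcal R}R\int_{I_3}\frac{d\Phi_R}{\Phi_R}\le\frac{CDL\,|\mathcal R|}{\log L}.
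\]
Therefore $D\ge c(\log L)^2/L$.
\end{proof}

\subsection{Distributions attaining the bound}

\begin{proof}[Proof of the upper bound in Theorem \ref{main2}(c)]
For each integer $K\ge2$, we shall construct a $(-1/\alpha)$-concave distribution with
\begin{equation}\label{goal}
D(P)\le10e/K,\qquad\log(1/\alpha)\le CK(\log K)^2 .
\end{equation}
This suffices. For large $|\kappa|$, take $K=\lfloor c\log|\kappa|/(\log\log|\kappa|)^2\rfloor$ with $c$ so small that $1/\alpha\le|\kappa|$. For bounded $|\kappa|$, use $\delta(\kappa)\le1$.

We work in $V=\{y\in\R^K:\sum y_i=0\}$, which has dimension $d=K-1$ and is covered by the half-spaces $H_i=\{y_i\ge0\}$. Put $\lambda=\log K$, $\rho=4(1+\lambda)^2$ and $\beta=\rho+\lambda$. Reading coordinate indices modulo $K$, define for $1\le k\le K$
\[
U_k(y)=\sum_{j=1}^{K-1}|jy_{k-j}+\lambda|,\qquad g_k(y)=e^{\beta k-U_k(y)}\,1\{\|y\|_1\le\rho\}.
\]
These functions $g_k$ are log-concave. We have $U_{k+1}\le U_k+\|y\|_1+\lambda$, and $0\le U_k\le K\beta$ when $\|y\|_1\le\rho$. Hence
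\[
g_1\le\cdots\le g_K\le e^{2K\beta}g_1 .
\]
By cyclic symmetry, $\int g_k=e^{\beta k}Z$ with $Z$ independent of $k$.

Under the density proportional to $e^{-U_k}$ on $V$, the variables $jy_{k-j}+\lambda$ are independent standard Laplace variables. So $H_i$ has probability $1/(2K)$ for $i\ne k$. Also, $E\|y\|_1\le2\sum_{j<K}(1+\lambda)/j\le\rho/2$, so the event $\|y\|_1\le\rho$ has probability at least $1/2$. It follows that, for each $i$,
\begin{equation}\label{few}
\sum_{k=1}^K\frac{\int_{H_i}g_k}{\int g_k}\le1+\frac{K-1}K\le2 .
\end{equation}

Let $p_k(x)=(\int_0^\infty r^{d-1}g_k(rx)\,dr)^{-1/d}$. These functions are positively homogeneous, and they are convex by Fact \ref{lc}(d). They satisfy $p_K\le\cdots\le p_1\le Qp_K$ with $Q=e^{4\beta}$. For a cone $H$ and $0<a<b$, polar coordinates give
\begin{equation}\label{polar}
\int_{H\cap\{a<p_K\le b\}}p_k^{-d}=\log(b/a)\int_Hg_k .
\end{equation}
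Put $\Lambda=2\log(2dQ)$ and $M=\Lambda e^{\beta K}Z$. Define $r_0>\cdots>r_K=1$ by $\log(r_{k-1}/r_k)=\Lambda e^{\beta(K-k)}$. Let
\[
\varphi=\max\Big\{1,\ \max_{1\le k\le K}\Big(p_k-\frac{r_k}{2d}\Big)\Big\}\quad\text{on }\{p_K\le r_0\},
\]
and $\varphi=\infty$ elsewhere. Put $\alpha=1/\log(Qr_0)$. The function $\varphi$ is convex, so the distribution $P$ with density proportional to $\varphi^{-(d+\alpha)}$ is $(-1/\alpha)$-concave. Since $1/\alpha\le4\beta+K\Lambda e^{\beta K}$, the second inequality in \eqref{goal} holds. On the support we have $1\le\varphi\le Qr_0$, and thus $e^{-1}\le\varphi^{-\alpha}\le1$.

On $\{r_k<p_K\le r_{k-1}/(2dQ)\}$, the terms in $\varphi$ with index less than $k$ are nonpositive, so $\varphi\le p_k$. By \eqref{polar}, each of these $K$ disjoint sets contributes at least $M/(2e)$ to $\int\varphi^{-(d+\alpha)}$.

On $\{r_k<p_K\le r_{k-1}\}$, we have $\varphi\ge(1-1/(2d))p_k$, so $\varphi^{-d}\le2p_k^{-d}$. The remaining set $\{p_K\le1\}$ has volume $d^{-1}\int g_K\le M$. By \eqref{few} and \eqref{polar}, $\int_{H_i}\varphi^{-(d+\alpha)}\le5M$. Therefore $P(H_i)\le10e/K$ for every $i$, which proves \eqref{goal}.
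\end{proof}

\section{Computation and statistical properties of an empirical deepest point}
\label{s4}

Let $X_1,X_2,\ldots$ be independent observations from a distribution $P$ on a separable Banach space $\X$. We assume only that $D=D(P)>0$. By Theorem \ref{main1}, this includes every convex distribution. Fix a sequence $(f_j)$ that is weak$^*$ dense in the unit ball of $\X^*$. Fix integers $d_n\to\infty$ with $d_n/n\to0$, and put $\pi_n=(f_1,\ldots,f_{d_n})$. The estimator is computed in three stages.

First, find a sample half-space median $z_n$ of $\pi_nX_1,\ldots,\pi_nX_n$, and denote its empirical depth by $k_n/n$. Second, let $\rho_i$ be the radius of the smallest closed ball about $X_i$ containing more than $n/2$ observations. Discard the $\lfloor k_n/2\rfloor$ observations with the largest $\rho_i$. Third, find weights on the retained observations such that
\begin{equation}\label{weights}
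0\le\omega_i\le2/k_n,\qquad\sum\omega_i=1,\qquad\sum\omega_i\pi_nX_i=z_n ,
\end{equation}
and put $\widehat m_n=\sum\omega_iX_i$.

The linear system \eqref{weights} is always solvable. Indeed, each closed half-space containing $z_n$ contains at least $l=\lceil k_n/2\rceil$ retained projections. So, for each linear $u$, the value $u(z_n)$ is at most the average of the $l$ largest retained values $u(\pi_nX_i)$. By separation, $z_n$ lies in the convex hull of the averages of $l$ retained projections. This hull is a zonoid region in the sense of \cite{KM97}.

The results below hold for every choice of $z_n$ and of the weights, and for every way of breaking ties. Let $\epsilon_n$ be the largest absolute difference between the empirical and true probabilities of sets $\pi_n^{-1}(H)$, where $H$ is a closed half-space. These sets have VC dimension at most $d_n+1=o(n)$. The Vapnik--Chervonenkis inequality \cite{VC71} and the Borel--Cantelli lemma show that $\epsilon_n\to0$ almost surely. Projecting a point of $\mathcal M(P)$, we see that
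\begin{equation}\label{kn}
k_n/n\ge D-\epsilon_n .
\end{equation}

\subsection{Robustness}

The asymptotic replacement breakdown point is at least $D/3$, in the following sense.

\begin{theorem}\label{robust}
Let $D>0$ and $0\le\varepsilon<D/3$. There is $\rho<\infty$ such that, almost surely for all large $n$, $\|\widehat m_n\|\le3\rho$ for every data set obtained by replacing at most $\varepsilon n$ observations.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{robust}]
Choose $\gamma>0$ with $\varepsilon+\gamma<(D-\varepsilon)/2$, and $\rho$ with $P(\|X\|>\rho)<\gamma$. For the altered data, \eqref{kn} becomes $k_n/n\ge D-\varepsilon-\epsilon_n$. Eventually at most $(\varepsilon+\gamma)n$ points have norm greater than $\rho$, and this number is less than both $n/2$ and $\lfloor k_n/2\rfloor$. All the other points have $\rho_i\le2\rho$, and hence so does every retained point. A retained point is therefore within $2\rho$ of a majority of the data, and so within $2\rho$ of a point of norm at most $\rho$. Thus all retained points, and their convex combinations, have norm at most $3\rho$.
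\end{proof}

\subsection{Asymptotic consistency}

\begin{theorem}\label{consistent}
If $D>0$, then $\inf_{m\in\mathcal M(P)}\|\widehat m_n-m\|\to0$ almost surely. In particular, if the half-space median is also unique, then $\widehat m_n$ converges to it in norm almost surely.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{consistent}]
By the preceding proof with $\varepsilon=0$, the retained observations eventually have norm at most $3\rho$. By \eqref{kn}, their weights are eventually at most $4/(nD)$. Given a rational $\gamma>0$, choose a compact convex set $K\ni0$ with $P(K)>1-\gamma$. Eventually at most $\gamma n$ observations lie outside $K$, so $\widehat m_n$ is within $12\rho\gamma/D$ of $K$. Hence $(\widehat m_n)$ is almost surely relatively compact in norm.

Let $m$ be the limit of a subsequence. For fixed $j$ and large $n$, the identity $\pi_n\widehat m_n=z_n$ gives
\[
P\{x:f_j(x)\ge f_j(\widehat m_n)\}\ge k_n/n-\epsilon_n\ge D-2\epsilon_n .
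\]
By upper semicontinuity of tail probabilities, $P\{f_j(X-m)\ge0\}\ge D$. Every $f$ in the dual unit ball is a pointwise limit of functionals from the sequence $(f_j)$. Fatou's lemma then gives $P\{f(X-m)\ge0\}\ge D$. So $m\in\mathcal M(P)$, which completes the proof.
\end{proof}

\end{document}
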